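# Near-Oracle Estimation of Sparse Spatial Quantile Functions on Every Planar Neighborhood Graph

Claude

*Autonomous unpublished manuscript*

A spatial quantile function is sparse if, at all but a few sites, it equals a prescribed weighted average of its neighboring values. This is the model behind the fused adaptive Lasso of Sun, Wang, and Fuentes (2016). Suppose that the neighborhood graph is planar and the weights are nonnegative with row sums at most one. We show that such a function can be estimated from one realization, in polynomial time, at the oracle rate $s/n$ up to logarithmic factors. Here $n$ is the number of sites and $s$ counts the free parameters. No separation, minimum-signal, or eigenvalue condition is needed, and the constants do not depend on the graph or the weights. The bound is in Huber loss. It assumes a known bound on the quantiles, local growth of the marginal distribution functions, and a decoupling inequality, and it carries explicit factors for dependence, tails, and quantile level. The proof rests on a new approximation theorem for planar Markov chains. If one crossing per edge were allowed, the corresponding Gaussian guarantee would solve sparse linear regression for arbitrary bounded designs.

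KEY WORDS: Dependent errors; Fused Lasso; Oracle inequality; Planar graph; Spatial quantiles.

## 1. INTRODUCTION

Let $Y_1,\ldots,Y_n$ be one realization of a random field at $n\ge 3$ sites, with marginal distribution functions $F_1,\ldots,F_n$. For $\tau\in(0,1)$, the quantile function is the vector $\mathbf q=(q_1,\ldots,q_n)^{\mathrm T}$ with $F_i(q_i)=\tau$. Each site contributes a single observation, so estimation requires some structure linking the sites.

Motivated by upper quantiles of particulate matter concentrations, Sun, Wang, and Fuentes (2016) compared each $q_i$ with the average of its neighbors. If $\boldsymbol\phi$ is the matrix of averaging weights, their model says that

$$\boldsymbol\theta=(\mathbf I-\boldsymbol\phi)\mathbf q \tag{1}$$

has few nonzero entries. We call the corresponding sites *sources*. Their fused adaptive Lasso (FAL) adds a weighted $L_1$ norm of $\boldsymbol\theta$ to the quantile loss. The aim is a computable estimator that performs like an oracle who knows the sources.

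Their theory assumes independent errors, and they leave dependent errors as an open problem. It also builds on high-dimensional quantile regression (Belloni and Chernozhukov 2011; Zheng, Gallagher, and Kulasekera 2013), which relies on eigenvalue conditions for the design. This is a serious obstacle, because the design in (1) is the Green's matrix of a random walk. Nearby sites typically have almost collinear columns, and a source can nearly cancel a neighboring sink. An exhaustive search over source sets avoids the difficulty but takes exponential time.

We show that planarity can replace all conditions on the design. For every planar $\boldsymbol\phi$ with nonnegative entries and row sums at most one, we construct a tree of cells and a space of polylogarithmic dimension on each cell. Every function with $s$ free parameters can be approximated, to polynomially small error, by joining elements of these spaces over about $s$ cells, up to logarithms (Theorem 1). The weights may be nonsymmetric and of arbitrarily different sizes, and the degrees may be unbounded.

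Pruning the tree gives an estimator that requires at most $2n$ linear programs. Under the marginal and dependence conditions of Section 2.4, its average Huber error at an upper quantile is of order $s/\{n(1-\tau)\}$, up to logarithms and explicit factors describing the error distribution (Theorem 2). To our knowledge, no polynomial-time estimator was known to attain a rate of this kind on arbitrary planar graphs, even for independent Gaussian errors. Our estimator is a new procedure for model (1), and we make no claim about the FAL itself.

Section 2 reviews earlier work, defines the estimator, and states the results. Section 3 gives examples. Section 4 shows what happens when planarity is relaxed, and Section 5 discusses limitations. All proofs are in the appendices.

## 2. METHODOLOGY

### 2.1 Background

Near-parametric rates for $L_1$ difference penalties are best understood in one dimension. Guntuboyina et al. (2020) and Ortelli and van de Geer (2021) obtained them for trend filtering, and Madrid Padilla and Chatterjee (2022) for quantile trend filtering. These results use independent errors and spacing conditions on the knots. Ghoshal and Chatterjee (2026) gave a pointwise characterization of quantile total variation denoising.

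On graphs, an $L_1$ penalty on (1) is a form of graph trend filtering. The rates of Wang et al. (2016) for that method depend on $\|\boldsymbol\theta\|_1$, and on grids they are polynomially slower than $1/n$ even for a fixed number of sources. Fan and Guan (2018) attained the sparse rate in polynomial time for piecewise constant signals. That is a different model, since a few sources can make $\mathbf q$ vary across almost every edge. Kelner et al. (2021) removed eigenvalue conditions for Gaussian Markov designs by a change of basis. Their bound is proportional to the treewidth, which is of order $\sqrt n$ for a grid.

Our approximation theorem is closest to work in numerical analysis. Multipole expansions (Greengard and Rokhlin 1987) compress the Green's function of the Laplacian. Hierarchical matrix theory extends this to uniformly elliptic operators on suitable meshes (Bebendorf and Hackbusch 2003; Bebendorf 2005; Angleitner, Faustmann, and Melenk 2023), with constants that depend on the coefficients. Here neither ellipticity nor a mesh geometry is available, and the cells must be built from the random walk itself.

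Given the tree, we select cells as in dyadic CART (Donoho 1997), whose quantile version is due to Madrid Padilla and Chatterjee (2021).

### 2.2 Sparse Quantile Functions in Space and Time

The only assumption on the known matrix $\boldsymbol\phi$ is the following.

**A1.** The entries of $\boldsymbol\phi$ are nonnegative, its diagonal is zero, and its row sums are at most one. The graph joining $i$ and $j$ whenever $\phi_{ij}+\phi_{ji}>0$ is planar.

We view $\boldsymbol\phi$ as the transition matrix of a walk that dies at $i$ with probability $1-\sum_j\phi_{ij}$. A *closed class* is a communicating class that the walk can neither leave nor die in. The number $\nu$ of closed classes is the dimension of the null space of $\mathbf I-\boldsymbol\phi$. For $\mathbf u\in\mathbb R^n$, define

$$s(\mathbf u)=1+\nu+\|(\mathbf I-\boldsymbol\phi)\mathbf u\|_0 .$$

Equal weights on a connected graph, as in the spatial FAL, give $\nu=1$. The temporal FAL has $\phi_{t,t-1}=1$ and $\nu=0$.

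The vectors whose sources lie in a given set $S$ form a subspace of dimension at least $\max(|S|,\nu)$. Under independent standard normal errors, least squares with known sources therefore has average squared error of order $s(\mathbf q)/n$. This is the oracle rate.

### 2.3 The Estimator

A *cell tree* starts from the set of all sites and splits each cell into two or three nonempty children until only singletons remain. Each cell $Q$ carries a subspace $W_Q\subseteq\mathbb R^Q$, with $W_Q=\mathbb R$ for singletons. For a partition $\Pi$ of the sites into cells of the tree, let

$$W_\Pi=\{\mathbf w\in\mathbb R^n:\ \mathbf w_Q\in W_Q\text{ for all }Q\in\Pi\}.$$

Suppose $\|\mathbf q\|_\infty\le M$ for a known $M\ge1$, and let $\tilde Y_i$ be $Y_i$ truncated to $[-M,M]$. With $\rho_\tau(x)=x\{\tau-I(x<0)\}$, let $(\hat\Pi,\hat{\mathbf q})$ minimize

$$\sum_{i=1}^n\rho_\tau(\tilde Y_i-w_i)+\lambda|\Pi| \tag{2}$$

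over all such partitions $\Pi$ and all $\mathbf w\in W_\Pi$ with $\|\mathbf w\|_\infty\le M+1$.

### 2.4 Theoretical Properties

Throughout, $c$ denotes an absolute constant whose value may change between occurrences.

**Theorem 1.** *Assume A1. Let $0<\epsilon<1$ and $L=\log(n/\epsilon)$. From $\boldsymbol\phi$ and $\epsilon$ one can compute in polynomial time a cell tree of depth at most $c\log n$, with $\dim W_Q\le cL^9$, that has the following property. For every $\mathbf u\in\mathbb R^n$ there are a partition $\Pi$ and a vector $\mathbf w\in W_\Pi$ such that*

$$|\Pi|\le c\,s(\mathbf u)L^7,\qquad \|\mathbf w-\mathbf u\|_\infty\le\epsilon\|\mathbf u\|_\infty .$$

The idea is that a high-rank interaction between two cells forces many disjoint routes between them, each of which the walk follows with nonnegligible probability. Two such families of routes rarely meet, because at a meeting point the walk cannot favor both. Planarity then limits the number of high-rank interactions.

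For the statistical result, put $\bar\tau=\min(\tau,1-\tau)$ and assume the following.

**A2.** For some $\gamma\in(0,1]$, we have $|F_i(q_i+x)-\tau|\ge\gamma\bar\tau|x|$ for all $i$ and all $|x|\le1$.

**A3.** For some $\kappa\ge1$ and all nonnegative measurable $f_1,\ldots,f_n$,

$$E\prod_i f_i(Y_i)\le\prod_i\{Ef_i(Y_i)^\kappa\}^{1/\kappa}.$$

Let $K\ge1$ be any number with $P(\max_i|\tilde Y_i-q_i|>K)\le1/n$. The choice $K=2M$ is always valid, so no moments are required. For uniformly subexponential errors one may take $K$ of order $\log n$, and then $M$ enters the bounds only through its logarithm.

Define the Huber-type loss and the excess quantile risk by

$$\mathcal H(x)=\min(x^2,|x|),\qquad \mathcal E(\mathbf u)=\sum_i\int_{q_i}^{u_i}\{F_i(y)-\tau\}\,dy .$$

**Theorem 2.** *Assume A1–A3 and $\|\mathbf q\|_\infty\le M$. Use the tree of Theorem 1 with $\epsilon=1/(nM)$, so that $L=\log(n^2M)$. There is an absolute constant $c_0$ such that, if $\lambda\ge c_0\kappa KL^{10}/\gamma$, then with probability at least $1-3/n$,*

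$$\gamma\bar\tau\sum_i\mathcal H(\hat q_i-q_i)\le c\inf_{\mathbf u}\{\mathcal E(\mathbf u)+\lambda L^7s(\mathbf u)\}.$$

*The infimum is over $\|\mathbf u\|_\infty\le M$ and $\|\mathbf u-\mathbf q\|_\infty\le K$. In particular, for the smallest permitted $\lambda$,*

$$\frac1n\sum_i\mathcal H(\hat q_i-q_i)\le c\,\frac{\kappa K}{\gamma^2}\,\frac{s(\mathbf q)L^{17}}{n\bar\tau}. \tag{3}$$

The tuning parameter does not depend on the number, positions, or signs of the sources. The level $\tau$ may vary with $n$, and the first inequality covers functions that are only approximately sparse.

Sun, Wang, and Fuentes (2016) also raised the question of how to choose the penalty matrix. For Gaussian errors, a matrix depending only on $\boldsymbol\phi$ and $M$ attains the oracle rate up to logarithms.

**Corollary 1.** *Assume A1, and let $M\ge1$ and $L=\log(n^2M)$. One can compute in polynomial time an orthogonal matrix $\mathbf H$ with the following property. If $\mathbf Y\sim N(\mathbf q,\mathbf I)$ and $\|\mathbf q\|_\infty\le M$, then the minimizer $\tilde{\mathbf q}$ of*

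$$\tfrac12\|\mathbf Y-\mathbf w\|_2^2+\sqrt{2\log n}\,\|\mathbf H\mathbf w\|_1$$

*satisfies $E\|\tilde{\mathbf q}-\mathbf q\|_2^2\le c\,s(\mathbf q)L^{18}$.*

### 2.5 Computation

The construction in Appendix A uses polynomially many arithmetic operations and singular value decompositions, on matrices of order $O(n)$. This is the sense in which it takes polynomial time. It does not involve the data or $\tau$.

To minimize (2), solve one constrained quantile regression on each of the fewer than $2n$ cells. Each is a linear program. Then work upward from the singletons. The value of a cell is the smaller of its fitted loss plus $\lambda$ and the sum of its children's values. The value of the top cell is the global minimum of (2).

## 3. EXAMPLES

**Neighborhoods.** Condition A1 covers four-neighbor grids of any shape, including grids with holes, and Delaunay triangulations of arbitrary monitoring sites. The weights may decay with distance, favor the upwind direction, or nearly vanish across a barrier.

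**Marginals.** For fixed $\tau$, A2 is the usual local growth condition, as in Madrid Padilla and Chatterjee (2022). It can also hold uniformly in the upper tail. Shifted unit exponential variables satisfy it with $\gamma=1/2$ for every $\tau\ge1/2$.

**Dependence.** Independent observations satisfy A3 with $\kappa=1$. If the sites can be divided into $\kappa$ classes, each consisting of mutually independent observations, then A3 follows from Hölder's inequality, as in Janson (2004). This includes fields with a finite range of dependence on a grid.

Next let $Y_i=g_i(Z_i)$, where the $g_i$ are measurable and $\mathbf Z$ is Gaussian. By Theorem 1(i) of Chen, Dafnis, and Paouris (2015), A3 holds whenever $\kappa$ is at least the largest eigenvalue of the correlation matrix of $\mathbf Z$. A Gaussian AR(1) series with coefficient $\alpha$ allows $\kappa=(1+|\alpha|)/(1-|\alpha|)$, and a fixed Matérn correlation on a unit grid gives bounded $\kappa$. On a square grid, correlations bounded by a multiple of $(\text{distance})^{-\alpha}$, $0<\alpha<2$, give $\kappa=O(n^{1-\alpha/2})$. For fixed $\tau$, $\gamma$, and $M$, the bound (3) is then of order $s(\mathbf q)n^{-\alpha/2}$, up to logarithms.

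## 4. NONPLANAR NEIGHBORHOODS

A slight relaxation of planarity makes model (1) as general as sparse linear regression.

**Proposition 1.** *Relax A1 to allow graphs that can be drawn with at most one crossing per edge. Suppose that, for a fixed $a$, a polynomial-time estimator satisfies $E\|\hat{\mathbf q}-\mathbf q\|_2^2=O\{s(\mathbf q)\log^an\}$ uniformly over all such $\boldsymbol\phi$, when $\mathbf Y\sim N(\mathbf q,\mathbf I)$ and $\|\mathbf q\|_\infty\le1$.*

*Consider $\mathbf y\sim N(\mathbf X\boldsymbol\beta,\mathbf I)$ with arbitrary $\mathbf X\in[-1,1]^{m\times p}$ and $\|\boldsymbol\beta\|_\infty\le B$, where $B\ge2$. Then there is a randomized estimator $\hat{\boldsymbol\mu}$, running in time polynomial in $m$, $p$, and $B$, such that with probability at least $0.8$,*

$$\|\hat{\boldsymbol\mu}-\mathbf X\boldsymbol\beta\|_2^2=O\{(1+\|\boldsymbol\beta\|_0)\log^a(mpB)\}.$$

We know of no such estimator for arbitrary designs. Zhang, Wainwright, and Jordan (2014) and Foster, Karloff, and Thaler (2015) proved conditional hardness results for versions of this problem that require a sparse output. Proposition 1 is a reduction and does not give an unconditional lower bound.

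## 5. DISCUSSION

On planar graphs, the neighbor-averaging model admits near-oracle estimation in polynomial time, however ill-conditioned its design may be. The guarantee extends to dependent observations and upper quantiles under A2 and A3.

Several limitations remain. The powers of $L$ are large and have not been optimized, so (3) describes a rate and is not a useful numerical bound at ordinary sample sizes. We have not studied the method empirically. It estimates $\mathbf q$ but does not select the sources. Tuning requires bounds on $M$, $K$, $\kappa$, and $1/\gamma$. Condition A3 always holds with $\kappa=n$, but (3) is then uninformative, and we claim nothing for nonergodic max-stable fields. Finally, space–time neighborhoods are generally nonplanar, and Proposition 1 suggests that they will require restrictions on the weights.

## APPENDIX A: PROOF OF THEOREM 1

In Sections A.1–A.5, $V$ is the vertex set of a simple plane graph with $N\ge3$ vertices and maximum degree three. *The walk* has an irreducible stochastic transition matrix $P$ and moves only along edges. *The killed walk* has a fixed transition matrix $P^\dagger$ with $0\le P^\dagger\le P$ entrywise. A function is harmonic at a vertex if it equals its expected value after one step, with value zero after death. We write $L=\log(N/\epsilon)$. Section A.6 reduces A1 to this setting.

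### A.1 Construction of the Cells

For $R\subseteq E\subseteq V$, let $h(z)$ be the probability that the walk from $z$ reaches $R$ before leaving $E$. The pair $(E,R)$ has *quality* $\alpha>0$ if $h\ge\alpha$ on $E$. When $R=\{r\}$, we call $E$ a *funnel* with root $r$. Every funnel is connected.

The *conditioned walk* has transitions $\tilde P(z,z')=P(z,z')h(z')/h(z)$ for $z\in E\setminus R$ and $z'\in E$. It reaches $R$ almost surely and stops there.

**Lemma 1.** *Let $(E,R)$ have quality $\alpha$. Let $u:E\to[-1,1]$ be harmonic for the conditioned walk outside a set $R'\supseteq R$. Suppose that $|u-\xi|\ge g>0$ on $E$ and that both sets $E_\pm=\{\pm(u-\xi)>0\}$ are nonempty. Then both pairs $(E_\pm,R'\cap E_\pm)$ have quality $\alpha g/2$.*

*Proof.* Start the conditioned walk at $z\in E_\pm$, and stop it on reaching $R'$ or leaving $E_\pm$. Let $p$ be the probability that it stops in $R'\cap E_\pm$. Optional stopping gives $g\le\pm\{u(z)-\xi\}\le2p$. The probability under $P$ of a path from $z$ to $z'$ is its probability under $\tilde P$ multiplied by $h(z)/h(z')\ge\alpha$. ∎

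**Lemma 2.** *A funnel $E$ of quality $\alpha$ and size $m\ge2$ can be partitioned into two or three funnels, each of size at most $0.9m$ and quality $\alpha/(352m^5)$.*

*Proof.* Work with the conditioned walk. Let $r$ be the root and $E^\circ=E\setminus\{r\}$. For $v\in E^\circ$, let $g_v(z)$ be the probability of visiting $v$ from $z$, and put $g_r=0$. The $g_v$ with $v\in E^\circ$ are rescaled columns of the Green's matrix, so they form a basis of the functions on $E$ that vanish at $r$. Define

$$u_{vw}=g_v-g_w,\quad d(v,w)=\|u_{vw}\|_\infty,\quad j=\lceil m/10\rceil,\quad \zeta=1/(22m^3).$$

We claim that, for some $v\ne w$, the $j$th largest and $j$th smallest values of $u_{vw}$ differ by more than $\zeta d(v,w)$.

Suppose not. Then there are numbers $a_{vw}=-a_{wv}$ such that $|u_{vw}(z)-a_{vw}|\le\zeta d(v,w)$ at all but $2(j-1)$ points. Call the points where this holds *good* for $u_{vw}$. Since $8(j-1)+1<m$, any four of these functions have a common good point other than any one prescribed point.

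Take a minimum spanning tree on $E$ for the metric $d$. The functions $u_{vw}$ on its edges form a basis, so setting $\Lambda u_{vw}=a_{vw}$ on these edges defines a linear functional $\Lambda$. For general $v\ne w$, each step of the tree path $v=v_0,\ldots,v_l=w$ has length at most $d(v,w)$. Evaluating $u_{v_0v_i}+u_{v_iv_{i+1}}=u_{v_0v_{i+1}}$ at a common good point gives

$$|a_{v_0v_i}+a_{v_iv_{i+1}}-a_{v_0v_{i+1}}|\le2m\zeta\,d(v,w),\qquad 1\le i<l.$$

Summing over $i$ shows that, at every good point $z$ of $u_{vw}$,

$$|\Lambda u_{vw}-u_{vw}(z)|\le3m^2\zeta\,\|u_{vw}\|_\infty . \tag{4}$$

For $w\in E^\circ$, let $\Gamma_w$ be the expected number of visits to $w$ starting from $w$, and let $\beta_{wv}=\Gamma_w\tilde P(w,v)$. Counting arrivals at $v\in E^\circ$ gives

$$1_{\{v\}}=\Gamma_vg_v-\sum_{w\in E^\circ}\beta_{wv}g_w=b_vu_{vr}+\sum_{w\in E^\circ}\beta_{wv}u_{vw} \tag{5}$$

for some number $b_v$. The sum has at most three nonzero terms.

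The coefficient $\beta_{wv}$ is the expected number of steps from $w$ to $v$, starting at $w$. After one such step, another occurs with probability at most $g_w(v)g_v(w)$. Hence $\beta_{wv}\le\{1-g_w(v)g_v(w)\}^{-1}$. By the maximum principle,

$$d(v,w)=\max\{1-g_w(v),\,1-g_v(w)\}\le1-g_w(v)g_v(w).$$

Each term $\beta_{wv}u_{vw}$ in (5) therefore has norm at most one, and $b_vu_{vr}$ has norm at most four. Applying (4) at a common good point other than $v$ gives $|\Lambda1_{\{v\}}|\le21m^2\zeta$.

Counting arrivals at $r$ gives $1_{E^\circ}=\sum_w\beta_{wr}u_{wr}$. This sum has at most three nonzero terms, each nonnegative and hence of norm at most one. Using a common good point other than $r$ gives $|\Lambda1_{E^\circ}-1|\le21m^2\zeta$. Since $1_{E^\circ}=\sum_{v\in E^\circ}1_{\{v\}}$, we obtain $1\le21m^3\zeta$. This contradiction proves the claim.

For the pair in the claim, let $u=u_{vw}/d(v,w)$. Two consecutive ordered values of $u$ differ by more than $\zeta/m$ and have at least $j$ values on each side of their midpoint. Apply Lemma 1 at this midpoint, with $R'=\{v,w,r\}$. Both parts have size at most $0.9m$ and quality $\alpha/(88m^4)$.

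Each part contains a point of $R'$, so at most one part contains two. For such a part, consider the probability that its own conditioned walk stops at the first of the two points. This function takes the values zero and one, so its values have a gap of length at least $1/m$. Lemma 1 splits the part into two funnels and loses a further factor of at most $4m$. ∎

The set $V$ is a funnel of quality one for any root. Repeated use of Lemma 2 yields a tree with fewer than $2N$ cells and depth $J=O(\log N)$. Every cell is a funnel of quality $\epsilon_0=(352N^5)^{-J}$. Put

$$\epsilon'=\frac{\epsilon}{2N},\qquad \epsilon_1=\frac{\epsilon'\epsilon_0}{2N^2},\qquad t=\log_2(1/\epsilon_1)+3=O(L^2).$$

### A.2 Disjoint Routes Rarely Meet

A *channel* consists of a domain $D\subset V$, a start in $D$, and a target disjoint from $D$. We require that the walk from the start make its first exit from $D$ into the target with probability at least $\epsilon_1$. A *trace* is the set of vertices visited before that exit, for the walk conditioned on this event.

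**Lemma 3.** *Consider two families of $a$ and $a'$ channels, with pairwise disjoint domains within each family. Draw a trace for each channel. The expected number of intersecting pairs of traces, one from each family, is at most $(a+a')t$.*

*Proof.* Denote the domains by $D_i$ and $D'_j$. From $z\in D_i\cap D'_j$, run the unconditioned walk until it leaves $D_i\cap D'_j$. It is then outside $D_i$ or outside $D'_j$, and one of these events has probability at least $1/2$. Charge $z$ to a domain for which this holds.

Run the unconditioned walk from the start of channel $i$ until it leaves $D_i$. Let $n_i$ count the indices $j$ for which it visits a vertex of $D_i\cap D'_j$ charged to $D_i$. Whenever a new $j$ is counted, with conditional probability at least $1/2$ the walk leaves $D_i$ no later than it leaves $D'_j$, and the count ends. Thus $P(n_i>l)\le2^{-l}$. Conditional on exit into the target, the mean of $n_i$ is at most

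$$\sum_{l\ge0}\min(1,2^{-l}/\epsilon_1)\le t .$$

The same holds for the second family. Every intersecting pair is counted by at least one of its two channels. ∎

### A.3 Large Rank Forces Disjoint Routes

A *$k$-bundle* from a cell $Q$ to a disjoint cell $C$ is a family of $k$ channels with target $C$. Their starts are adjacent to $Q$, and their domains are pairwise disjoint and avoid $Q\cup C$.

For $Z\subseteq V$, let $\Omega^Z(x,y)$ be the probability that the killed walk from $x$ reaches $Z$ and does so first at $y$. Write $\Omega^Z_{Q,C}$ for its block with rows in $Q$ and columns in $C\subseteq Z$. Let $\sigma_j$ denote the $j$th largest singular value, taken to be zero beyond the dimensions of the matrix.

The next proof combines maximal-volume selection (Goreinov and Tyrtyshnikov 2001) with a nodal domain argument in the tradition of Cheng (1976). Fomin (2001) gives a related, determinantal link between hitting matrices and disjoint paths.

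**Lemma 4.** *Let $Q$ and $C$ be disjoint, nonadjacent cells, and let $Z$ contain $C$ and the root of $Q$. If $\sigma_{2k}(\Omega^Z_{Q,C})>\epsilon'$, then there is a $k$-bundle from $Q$ to $C$.*

*Proof.* There are at most $3N$ edges $e=(z,w)$ with $z\in Q$ and $w\notin Q$. Let $A(x,e)$ be the expected number of steps from $z$ to $w$ taken by the killed walk from $x\in Q$, stopped on reaching $Z$. Let $B(e,y)=\Omega^{Z\cup Q}(w,y)$ for $y\in C$. Decomposing at the last exit from $Q$ gives $\Omega^Z_{Q,C}=AB$.

Each stay in $Q$ ends in an exit before the root is reached with probability at most $1-\epsilon_0$. The row sums of $A$ are therefore at most $1/\epsilon_0$, and $\sigma_{2k}(B)>\epsilon'\epsilon_0/\sqrt N$.

Let the columns of $U$ be the leading $2k$ left singular vectors of $B$. Choose $2k$ rows of $U$ with the largest absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Contract the connected set $Q$ to a point, and list the chosen edges in cyclic order around it as $e_1,\ldots,e_{2k}$. Let $w_i$ be the outer end of $e_i$.

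The column space of $U$ contains a vector with value $(-1)^i$ at $e_i$. All its entries are bounded by $2k\le N$ in absolute value. It therefore equals $Bf$ for some $f\in\mathbb R^C$ with

$$\|f\|_2\le N\sqrt{3N}/\sigma_{2k}(B)\le1/\epsilon_1 .$$

Define $u(x)=\sum_{y\in C}\Omega^{Z\cup Q}(x,y)f(y)$. Then $u(w_i)=(-1)^i$ and $\|u\|_\infty\le1/\epsilon_1$. Also, $u$ vanishes on $(Z\cup Q)\setminus C$ and is harmonic for the killed walk outside $Z\cup Q$.

Let $D_i$ be the connected component of $w_i$ in $\{x\notin C:(-1)^iu(x)>0\}$. It avoids $Z\cup Q$. On leaving $D_i$, the killed walk enters $C$, dies, or reaches a vertex where $(-1)^iu\le0$. By optional stopping, starting from $w_i$ it enters $C$ with probability at least $\epsilon_1$. The same lower bound holds without killing. Thus $D_i$ is the domain of a channel, and in particular it is adjacent to $C$.

Suppose $D_i=D_j$ for even indices $i<j$. A path in $D_i$, the edges $e_i$ and $e_j$, and the contracted point form a simple closed curve. This curve separates $w_{i+1}$ from $w_{j+1}$, with indices taken modulo $2k$. But $D_{i+1}\cup C\cup D_{j+1}$ is connected and avoids the curve, a contradiction. The $k$ even-indexed components are therefore distinct, and hence disjoint. ∎

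### A.4 Few Pairs of Cells Are Linked

We use Theorem 4.3 of Fiorini et al. (2012) in the following form: every graph with $m$ vertices and average degree at least 17 contains a $K_5$ minor whose branch sets have $O(\log m)$ vertices in total. Hence there is an integer $b=O(\log N)$ such that every graph with at most $2N$ vertices and average degree at least 17 has a nonplanar subgraph with at most $b$ edges. Set

$$\delta=1/(3b^2),\qquad k=\lceil2(t+1)/\delta\rceil=O(L^4).$$

Call two cells *linked* if they are nested (possibly equal), adjacent, or joined by a $k$-bundle in either direction. The sampling step below follows the method of Clarkson and Shor (1989).

**Lemma 5.** *There is $\Delta=O(L^5)$ such that every collection $\mathcal U$ of cells contains at most $\Delta|\mathcal U|$ ordered linked pairs.*

*Proof.* There are at most $2(J+1)|\mathcal U|$ ordered nested pairs. Form a simple graph on $\mathcal U$ whose edges are the disjoint linked pairs. For each edge $e$ whose ends are not adjacent cells, fix a bundle. Let $X_e$ be a trace of a uniformly chosen channel of that bundle. For independent draws from two bundles, Lemma 3 gives

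$$P(X_e\cap X_{e'}\ne\emptyset)\le2t/k\le\delta. \tag{6}$$

A *spine* from a vertex $z$ of a cell $F$ is the set visited by the walk conditioned to reach the root of $F$ within $F$, including the root. With the root removed, it is empty or is the trace of a channel. Say that $F$ *blocks* $e$ if, for some $z\in F$, an independent spine from $z$ meets $X_e$ with probability greater than $\delta$.

Suppose that $a\ge1$ cells at one depth block $e$. They are disjoint, and each root lies in at most one domain of the bundle. Lemma 3 gives

$$ak\delta\le(k+a)t+a .$$

By the choice of $k$, it follows that $a\le2t/\delta$.

The *conflicts* of an edge are the proper ancestors of its two ends and, if it has a bundle, its blockers other than its ends. Each edge has at most $T=(J+1)(2t/\delta+2)$ conflicts. Sample the cells of $\mathcal U$ independently with probability $p=1/(2T)$. Retain an edge if both its ends are sampled and none of its conflicts is. Each edge is retained with probability at least $p^2/2$.

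Fix the sample. An end of a retained edge has no sampled proper ancestor, so distinct ends are disjoint cells. The retained edges between adjacent cells thus form a minor of the plane graph. There are at most three of them per sampled cell.

We claim that there are at most nine retained bundle edges per sampled cell. Otherwise, they contain a nonplanar subgraph with at most $b$ edges. Independently for each of its edges $e$, draw $X_e$, choose a vertex adjacent to $X_e$ in each end of $e$, and draw spines from these two vertices.

The trace $X_e$ avoids its own two ends. No other sampled cell blocks $e$, so $X_e$ meets any given spine in another cell with probability at most $\delta$. By (6), the probability that some trace meets another trace or a spine is at most

$$\left\{\binom b2+2b^2\right\}\delta<1 .$$

Take an outcome with no such meeting. Within each cell, the spines form a connected set because they share the root. These sets are disjoint and are joined by disjoint connected traces. The nonplanar subgraph is therefore a minor of the plane graph, which is impossible. This proves the claim.

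If the original graph on $\mathcal U$ has $m$ edges, taking expectations gives $mp^2/2\le12p|\mathcal U|$, or $m\le48T|\mathcal U|$. We may take $\Delta=96T+2(J+1)=O(L^5)$. ∎

### A.5 The Local Spaces

**Lemma 6.** *One can compute spaces $W_Q$ of dimension $O(L^9)$ with the following property. For each $S\subseteq V$ there is a collection $\mathcal B$ of $O(|S|L^7)$ nonsingleton cells that contains the ancestors of its members. If $f$ is harmonic for the killed walk outside $S$, then for every $Q\notin\mathcal B$, the vector $f_Q$ is within Euclidean distance $\epsilon\|f\|_\infty/2$ of $W_Q$.*

*Proof.* We maintain a set of *marked* ordered pairs, all of them linked. Initially, mark every nested or adjacent pair $(Q,C)$ with $|C|>1$. Then repeat the following steps.

1. By Lemma 5, every nonempty collection of cells has a member that belongs to at most $2\Delta$ marked pairs within the collection. Starting from all cells, remove such a member, let it *own* those pairs, and continue. Each marked pair is then owned by one of its cells, and each cell owns at most $2\Delta$ pairs.

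2. For each $Q$, descend the tree from $V$, passing from $C$ to its children whenever $(Q,C)$ is marked and owned by $Q$. The descent stops at a partition of $V$ into at most $6\Delta+1$ cells. Call a cell $C$ of this partition *near* $Q$ if $(Q,C)$ is marked, and *far* otherwise. Let $Z_Q$ be the union of the far cells and the root of $Q$.

3. If $\sigma_{2k}(\Omega^{Z_Q}_{Q,C})>\epsilon'$ for some $Q$ and some far cell $C$, mark $(Q,C)$ and return to step 1. Otherwise stop.

In step 3, the rank condition forces $|C|>1$. Since the pair was unmarked, its cells are disjoint and nonadjacent, and Lemma 4 shows that they are linked. The procedure marks at most $4N^2$ pairs and so terminates.

At termination, let $W_Q$ be spanned by the leading $2k-1$ left singular vectors of each far block, together with the column of $\Omega^{Z_Q}$ for the root of $Q$, restricted to $Q$. Its dimension is at most $2k(6\Delta+1)=O(L^9)$. For singletons put $W_Q=\mathbb R$.

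If $C$ is near $Q$, then $C$ owns $(Q,C)$. A vertex belongs to at most $J+1$ cells, so it lies in a near cell of at most $2\Delta(J+1)$ cells $Q$. Let $\mathcal B$ consist of the nonsingleton cells having a near cell that meets $S$, together with their ancestors. Then $|\mathcal B|\le2\Delta(J+1)^2|S|$.

For a nonsingleton $Q\notin\mathcal B$ we have $S\subseteq Z_Q$, and optional stopping gives $f_Q=\Omega^{Z_Q}_{Q,Z_Q}f_{Z_Q}$. The distance of this vector from $W_Q$ is at most

$$\sum_{C\text{ far}}\epsilon'\|f_C\|_2\le\epsilon'N\|f\|_\infty=\epsilon\|f\|_\infty/2 .\qquad ∎$$

### A.6 Reduction to Degree Three

Assume A1. Add edges of weight zero to make the planar graph connected, and fix an embedding. Let $\alpha$ be the smallest positive number among the entries and death probabilities of $\boldsymbol\phi$. Put $\bar m=n\alpha^{-n}$ and $\eta=\epsilon/(8\bar m)$. Choose probabilities $p_{vw}\ge(1-\eta)\phi_{vw}$ that are positive on every edge at $v$ and sum to one over these edges.

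Replace each site $v$ by a directed cycle. The cycle has one node for each incident edge, in the order given by the embedding, and two extra nodes, one of which we call $v^*$. The resulting graph is planar and has maximum degree three and $N\le8n$ vertices.

At the node of $v$ belonging to edge $vw$, the walk crosses that edge with probability $\eta p_{vw}$ and otherwise advances along the cycle. At the extra nodes it always advances. This defines an irreducible $P$. Define $P^\dagger$ by lowering the crossing probabilities to $\eta(1-\eta)\phi_{vw}$. None of the bounds in Sections A.1–A.5 depends on $\eta$.

The probability of failing to complete one lap of a cycle lies in $[\eta(1-\eta),\eta]$. The probability of advancing to any given node of the cycle is at least $1-\eta$. Hence, from any node of the cycle of $v$, the killed walk leaves alive through $vw$ with probability in

$$[(1-\eta)^2\phi_{vw},\ \phi_{vw}]. \tag{7}$$

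Given $\mathbf u$, let $S$ consist of its sources and one site from each closed class, so that $|S|\le s(\mathbf u)$. From any site, the $\boldsymbol\phi$-walk dies or reaches $S$ within $n$ steps with probability at least $\alpha^n$. The expected time until this happens is at most $\bar m$. Moreover, $u_v$ is the expected value of $\mathbf u$ at the first site of $S$ reached from $v$, with value zero on death.

Let $f$ be the analogous extension, for the killed walk, of the values $f(y^*)=u_y$, $y\in S$. Then $f$ is harmonic outside these $|S|$ nodes and $\|f\|_\infty\le\|\mathbf u\|_\infty$. On the cycle of $y\in S$, it differs from $u_y$ by at most $2\eta\|\mathbf u\|_\infty$.

By (7), the killed walk follows a given $\boldsymbol\phi$-path of length $l$ with probability between $1-2l\eta$ and $1$ times the probability of that path. Summing over paths stopped at $S$ gives

$$|f(v^*)-u_v|\le2\eta(\bar m+1)\|\mathbf u\|_\infty\le\epsilon\|\mathbf u\|_\infty/2 . \tag{8}$$

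Apply Lemma 6 to $f$. The maximal cells outside $\mathcal B$ form a partition with at most $3|\mathcal B|+1$ members, and all their descendants are also outside $\mathcal B$.

Finally, restrict all cells and spaces to the nodes $v^*$. Discard empty cells, and when successive cells coincide, keep the space of the deepest one. This gives a cell tree on the original sites that does not depend on $\mathbf u$. Lemma 6 and (8) give the required approximation, which proves Theorem 1. ∎

## APPENDIX B: PROOFS OF THE STATISTICAL RESULTS

### B.1 Proof of Theorem 2

Let $e_i$ be $\tilde Y_i-q_i$ truncated to $[-K,K]$, and define

$$\ell_i(x)=\rho_\tau(e_i-x)-\rho_\tau(e_i)=\int_0^x\{I(e_i\le y)-\tau\}\,dy,\qquad m_i(x)=E\ell_i(x).$$

With probability at least $1-1/n$, the second truncation changes nothing. On that event, (2) equals $\sum_i\ell_i(w_i-q_i)+\lambda|\Pi|$ up to a constant.

Both truncations move $Y_i$ toward $q_i$, so A2 gives

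$$m_i(x)\ge\gamma\bar\tau\,\mathcal H(x)/2. \tag{9}$$

We also have $E\{I(e_i\le y)-\tau\}^2\le\bar\tau+|P(e_i\le y)-\tau|$. For $|x|\le K$, the Cauchy–Schwarz inequality and (9) therefore yield

$$E\ell_i(x)^2\le\bar\tau x^2+|x|m_i(x)\le(3K/\gamma)\,m_i(x).$$

Put $\mu=\gamma/(6K)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, for $|x|\le K$ we obtain

$$Ee^{-\mu\ell_i(x)}\le e^{-\mu m_i(x)/2},\qquad Ee^{\mu\ell_i(x)}\le e^{3\mu m_i(x)/2}.$$

The first bound holds for all $x$, because beyond $\pm K$ the function $\ell_i$ increases by a nonnegative deterministic amount.

Apply A3 with $f_i=e^{\mp\mu\ell_i(x_i)/\kappa}$ on a set $Q$ of sites and $f_i=1$ elsewhere. By Markov's inequality, for fixed $(x_i)$ and $z>0$, each of the following holds with probability at least $1-e^{-z}$:

$$\sum_{i\in Q}\ell_i(x_i)\ge\frac12\sum_{i\in Q}m_i(x_i)-\frac{\kappa z}{\mu}, \tag{10}$$

$$\sum_{i\in Q}\ell_i(x_i)\le\frac32\sum_{i\in Q}m_i(x_i)+\frac{\kappa z}{\mu}. \tag{11}$$

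For (11) we require $\max_i|x_i|\le K$.

Let $D=\max_Q\dim W_Q\le cL^9$. The feasible part of each $W_Q$ has a $1/n$-net in the supremum norm with at most $(5nM)^D$ elements. Apply (10) to all nets with $z=D\log(5nM)+\log(2n^2)$. The functions $\ell_i$ and $m_i$ are 1-Lipschitz, and $\lambda\ge\kappa z/\mu+2$ if $c_0$ is large enough. With probability at least $1-1/n$, therefore,

$$\sum_{i\in Q}\ell_i(w_i-q_i)+\lambda\ge\frac12\sum_{i\in Q}m_i(w_i-q_i) \tag{12}$$

for every cell $Q$ and every feasible $\mathbf w\in W_Q$.

Fix a deterministic $\mathbf u$ that attains the infimum in the theorem to within a factor of two. The constraints on $\mathbf u$ ensure that truncation does not alter the distribution function strictly between $q_i$ and $u_i$. Thus $\sum_im_i(u_i-q_i)=\mathcal E(\mathbf u)$. By (11), with probability at least $1-1/n$,

$$\sum_i\ell_i(u_i-q_i)\le\tfrac32\mathcal E(\mathbf u)+\lambda .$$

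Theorem 1 provides a feasible pair $(\Pi,\mathbf w)$ with $\|\mathbf w-\mathbf u\|_\infty\le1/n$ and $|\Pi|\le c\,s(\mathbf u)L^7$. Summing (12) over $\hat\Pi$ and using optimality gives

$$\frac12\sum_im_i(\hat q_i-q_i)\le\sum_i\ell_i(w_i-q_i)+\lambda|\Pi|\le\frac32\mathcal E(\mathbf u)+\lambda+1+\lambda|\Pi| .$$

Together with (9), this proves the oracle inequality. Taking $\mathbf u=\mathbf q$ gives (3). ∎

### B.2 Proof of Corollary 1

We use the multiwavelet construction of Alpert (1993). Take the tree of Theorem 1 with $\epsilon=1/(nM)$. Let $W_Q^+$ be the sum of $W_Q$ and the restrictions to $Q$ of the spaces of its ancestors, so that $\dim W_Q^+\le cL^{10}$.

Each $W_Q^+$ lies in the orthogonal sum of its children's enlarged spaces. Let $U_Q$ be its orthogonal complement in that sum. The top space and the spaces $U_Q$ form an orthogonal decomposition of $\mathbb R^n$. Take orthonormal bases of them as the rows of $\mathbf H$.

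A vector in $W_\Pi$ has components only in the top space and in the spaces $U_Q$ of the fewer than $|\Pi|$ proper ancestors of cells of $\Pi$. Thus there is $\mathbf w$ with $\|\mathbf w-\mathbf q\|_2\le1$ and $\|\mathbf H\mathbf w\|_0\le c\,s(\mathbf q)L^{17}$.

The estimator $\tilde{\mathbf q}$ is obtained by soft thresholding $\mathbf H\mathbf Y$ at $\sqrt{2\log n}$. Theorem 1 of Donoho and Johnstone (1994) bounds its risk by

$$(2\log n+1)\Big[1+\sum_i\min\{(\mathbf H\mathbf q)_i^2,1\}\Big].$$

The sum is at most $\|\mathbf H\mathbf w\|_0+\|\mathbf w-\mathbf q\|_2^2$. ∎

### B.3 Proof of Proposition 1

For each column $j$, create two sites $j^+$ and $j^-$ whose rows in $\boldsymbol\phi$ are zero. For each row $i$ of $\mathbf X$, create a hub that gives weight $\max(\pm X_{ij},0)/p$ to $j^\pm$. Draw this graph with $O(m^2p^2)$ crossings, and subdivide the edges so that each piece has at most one crossing. A hub puts its original weight on the first site of each subdivided edge, and each subdivision site gives weight one to the next site toward the column.

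Let $n_0=O(m^2p^2)$ be the number of sites so far. Attach $R=\lceil25n_0p^2B^2\rceil$ leaves to each hub, each giving weight one to that hub. This adds no crossings.

Set $q(j^\pm)=\pm p\beta_j/\sqrt R$, and extend $\mathbf q$ with no further sources. Then $s(\mathbf q)=1+2\|\boldsymbol\beta\|_0$ and $\|\mathbf q\|_\infty\le pB/\sqrt R\le1$. Every leaf of hub $i$ has value $(\mathbf X\boldsymbol\beta)_i/\sqrt R$.

Given $y_i$, draw independent standard normal variables $\xi_{i1},\ldots,\xi_{iR}$ with average $\bar\xi_i$. Assign $y_i/\sqrt R+\xi_{il}-\bar\xi_i$ to leaf $l$ of hub $i$. These observations have exactly the required joint distribution. Assign independent standard normal observations to the other $n_0$ sites. The simulated data are within total variation distance $\sqrt{n_0}\,pB/(2\sqrt R)\le0.1$ of $N(\mathbf q,\mathbf I)$.

Run the assumed estimator, and let $\hat\mu_i$ be $\sqrt R$ times its average over the leaves of hub $i$. Then $\|\hat{\boldsymbol\mu}-\mathbf X\boldsymbol\beta\|_2^2\le\|\hat{\mathbf q}-\mathbf q\|_2^2$. Markov's inequality at level $0.1$ completes the proof. ∎
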